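# A superpolynomial lower bound for deterministic low-memory convex optimization with exact subgradients and approximate function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound is proved for minimizing a nonsmooth Lipschitz convex function over the unit ball of $\mathbb R^n$. It applies to every deterministic method that queries points of the ball and keeps at most $n^{2-\delta}$ bits between queries. Let the target accuracy be $\epsilon=n^{-\ell}\ge e^{-n}$, with $n$ and $\ell$ large, and put $T_0=n^{(\delta/30)\ln\ell}$. The method receives exact subgradients, together with function values whose error may be $1/T_0$ times the current optimality gap. It is shown to need at least $T_0$ queries. The bound is superpolynomial in $n$ whenever $\ell\to\infty$, and it excludes any query count polynomial in $n$ and $\ln(1/\epsilon)$. For this oracle, it answers a question of Woodworth and Srebro negatively. Randomized methods and exact function values are not covered.

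**keywords:** convex optimization, limited memory, lower bound, momentum, nonsmooth, oracle complexity.

## 1 Introduction

The problem considered is

$$\min_x f(x)\ \text{ subject to }\ x\in\mathbb B=\{x\in\mathbb R^n:|x|\le1\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and its subgradients on $\mathbb B$ have Euclidean norm at most one. The optimal value is $f_*$. An $\epsilon$-minimizer is a point $x\in\mathbb B$ with $f(x)\le f_*+\epsilon$.

**Definition 1. (Oracle of accuracy $\alpha$).** *At $x\in\mathbb B$ the oracle returns a pair $(F,G)$ with $G\in\partial f(x)$ and $|F-f(x)|\le\alpha\,(f(x)-f_*)$.*

The usual first-order oracle has $\alpha=0$. A method that ignores $F$ is unaffected by $\alpha$. Memory is measured as in Woodworth and Srebro [17].

**Definition 2. ($M$-bit method).** *The method has a state $\mu_t\in\{0,1\}^M$, with $\mu_1$ fixed. At step $t\le T$ it queries $x_t=\varphi_t(\mu_t)\in\mathbb B$ and sets $\mu_{t+1}=\chi_t(\mu_t,F,G)$. Its output is $x_{T+1}=\varphi_{T+1}(\mu_{T+1})\in\mathbb B$. The maps $\varphi_t$ are arbitrary and the maps $\chi_t$ are Borel.*

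Neither the computation within a step nor the precision of a query is restricted.

The starting point is the hybrid method of Robertson, Price and Reale [12]. Its local phase is a Hooke and Jeeves search [8] modelled on Snyman's rolling ball [16]. That phase carries a position, a velocity, a lid on uphill steps and one Householder vector, so it stores $O(n)$ numbers. The Householder reflection is offered in place of conjugate grids [5], which store order $n^2$ numbers. The second phase, CARTopt, also stores order $n^2$ numbers, and it used most of the evaluations on all but one of the test problems in [12]. One may ask whether some better rule for momentum, damping and realignment would let the light phase reach high accuracy quickly by itself.

A general form of this question is posed in [17]. The subgradient method uses $O(n\ln(1/\epsilon))$ bits and $O(\epsilon^{-2})$ queries. The center of gravity method uses $O(n^2\ln^2(1/\epsilon))$ bits and $O(n\ln(1/\epsilon))$ queries. Question 2 of [17] asks whether nearly linear memory permits polynomially many queries when $1/\epsilon$ is superpolynomial in $n$.

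Marsden, Sharan, Sidford and Valiant [9] gave the first trade-off between memory and queries. It was improved in [3, 6, 10]. These results allow exact values and some allow randomization, but their query bounds are all polynomial in $n$. Superpolynomial bounds are known for feasibility problems, by Blanchard [2]; see also [18]. The separation oracle in [2] changes with time and need not return the subgradients of any convex function.

In this paper a superpolynomial bound is proved for (1) itself. Write

$$\ell=\frac{\ln(1/\epsilon)}{\ln n},\qquad T_0=n^{(\delta/30)\ln\ell}.\tag{2}$$

For large $n$ and $\ell$, and $\epsilon\ge e^{-n}$, a deterministic method with $n^{2-\delta}$ bits and an oracle of accuracy $1/T_0$ needs at least $T_0$ queries. This covers any deterministic rolling ball within that memory, even one that is given the exact force. It falls short of Question 2 as posed, because [17] supplies exact values and permits queries outside $\mathbb B$.

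Several ideas are borrowed. Nested layers, with informative queries counted layer by layer, come from [2]. Robustly independent vectors and the accounting for the contents of memory come from [9]. Gaussian conditioning under matrix-vector queries is used as in [4, 15], and the passage to polynomials is in the spirit of [7, 11]. Comparing an adaptive process with the best fixed model is Shtarkov's device [14]. The main new step is to hide the layers under a random field which is not a gradient, but which agrees with one on every short list of points.

The adversary is introduced in Section 2. Sections 3–5 show that each layer is hard to pass, and Section 6 brings in the memory limit. The objective function is generated in Section 7 and the lower bound is given in Section 8. A discussion and concluding remarks follow.

## 2 The Adversary

The following assumption is in force until the end of Section 7. The letter $C$ denotes absolute constants.

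**Assumption 3.** *The following conditions hold:*

*(a) $0<\delta\le1$ and $\epsilon\ge e^{-n}$, and both $n$ and $\ell$ exceed constants depending only on $\delta$; and*

*(b) an $M$-bit method is fixed, with $M\le n^{2-\delta}$ and $T<T_0$.*

### 2.1 Parameters

Set

$$P=\lfloor\tfrac14\ln\ell\rfloor,\quad p=\lfloor n/(4P)\rfloor,\quad N=n^P,\quad W=\lfloor n^{\delta/5}\rfloor,\quad I=\lceil\log_2(3/\delta)\rceil,$$

and define scales by $s_{P+1}=N^{200}$ and $s_j=s_{j+1}^{20}$ for $1\le j\le P$.

Assumption 3 gives $9\le P\le\frac14\ln n$, $W\ge n^{\delta/6}$ and $P-I\ge\frac15\ln\ell$. Moreover $4\ln s_1=800P\,20^P\ln n\le e^{4P}\ln n\le\ln(1/\epsilon)$. Hence

$$\epsilon\le s_1^{-4},\qquad \ln s_1\le n/4,\qquad \max\{T+1,T_0\}\le W^{P-I}\le N^{1/5}.\tag{3}$$

### 2.2 Valley Structure

Let $Z_1,\dots,Z_P$ be independent $p\times n$ standard Gaussian matrices, and let $\Lambda=\mathrm{diag}(1,2^{-2},\dots,p^{-2})$. Put

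$$B_j=Z_j^\top\Lambda Z_j,\qquad H_j=\mathrm{Id}+\sum_{i<j}s_i^2B_i,\qquad H=H_{P+1}.$$

For a positive definite matrix $A$ write $|z|_A=(z^\top Az)^{1/2}$. The quadratic

$$Q(x)=\tfrac12|x|_H^2-e_1^\top x$$

is a nest of $P$ valleys, each much less steep than the one before. Here $e_1$ is the first coordinate vector. Let $\Pi$ be the orthogonal projection onto the common kernel of the $Z_j$.

### 2.3 Construction Details

Let $\mathcal X\subset\mathbb B$ consist of the origin, the ranges of $\varphi_1,\dots,\varphi_{T+1}$, and an $s_1^{-2}$-net of $\mathbb B$ with at most $(3s_1^2)^n$ points. This set does not depend on the $Z_j$, and $\ln|\mathcal X|\le3n^2$. Put

$$w=\frac1{N|\mathcal X|},\qquad \Phi(x)=w\sum_{y\in\mathcal X}|x-y|,\qquad \Phi'(x)=w\sum_{y\in\mathcal X\setminus\{x\}}\frac{x-y}{|x-y|}.$$

Let $\mathcal R$ be the set of powers of two in $[w/(8N^2),s_1^2]$, so that $|\mathcal R|\le6n^2$.

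Fix a nonnegative $C^2$ function $\psi$ supported in $[-1,1]$ with integral one, and let $\kappa(s)=\int\psi(t+s)\psi(t)\,dt$. Then $\kappa$ is even, $C^4$ and supported in $[-2,2]$. For real $c_x$ and $U_x$,

$$\sum_{x,y}c_xc_y\,r^2\kappa\Big(\frac{U_x-U_y}r\Big)=r\int\Big(\sum_xc_x\psi\Big(\frac{U_x-t}r\Big)\Big)^2dt.\tag{4}$$

The function in Step 2 of Figure 1 is therefore a covariance.

> 1. Draw $Z_1,\dots,Z_P$ and form $H$.
> 2. Draw a centered Gaussian field $\xi:\mathcal X\to\mathbb R^{n+1}$ with independent coordinates, each with covariance $\sum_{r\in\mathcal R}r^2\,\mathbb E\,\kappa\big(u^\top(x-y)/r\big)$, where $u\sim\mathcal N(0,H)$.
> 3. Draw independent standard Gaussian vectors $\zeta(x)\in\mathbb R^{n+1}$ for $x\ne0$, and set $\zeta(0)=0$.
> 4. Set $\nu(x)=\xi(x)-\xi(0)+w\zeta(x)$ and
> $$(F(x),G(x))=\big(Q(x),\ Hx-e_1+\Phi'(x)\big)+N^{-4}\nu(x).$$
> 5. Answer each query $x$ with $s_1^{-3}(F(x),G(x))$.

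Figure 1: The adversary

All the answers are fixed before the method starts. No convex function is involved until Section 7.

Call $X\subset\mathcal X$ *small* if $0\in X$ and $|X|\le N$. Let $\nu_X$ be the matrix with rows $\nu(x)$, $x\in X\setminus\{0\}$, and let $K_H^X$ be the covariance matrix of one of its columns. It is positive definite because of $\zeta$. Let $p_H^X$ be the density of $(F,G)$ on $X\setminus\{0\}$ given $H$. The same formulas define $K_{H'}^X$ and $p_{H'}^X$ for any $H'\succeq\mathrm{Id}$.

**Proposition 4.** *With probability tending to one as $n\to\infty$, the following hold:*

*(a) $\|Z_j\|\le n$ for all $j$, and $|\Pi e_1|\ge0.8$;*

*(b) $|\xi(x)-\xi(y)|\le N|x-y|_H$ and $|\zeta(x)|\le N$ for all $x,y\in\mathcal X$; and*

*(c) $\|(K_H^X)^{-1/2}\nu_X\|_F^2\le N^3$ for every small $X$.*

*Proof.* Part (a) is standard concentration, since the common kernel is a uniformly distributed subspace of dimension at least $3n/4$.

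Each coordinate of $\xi(x)-\xi(y)$ has variance at most $|\mathcal R|\,\|\kappa''\|_\infty|x-y|_H^2$. Gaussian tail bounds and a union bound over the at most $e^{6n^2}$ pairs give (b), because $N\ge n^9$.

The quantity in (c) is chi-squared with $d\le(n+1)N$ degrees of freedom. It exceeds $N^3$ with probability at most $2^{d/2}e^{-N^3/4}$, and there are at most $e^{3n^2N}$ small sets. □

This event is denoted $\mathcal G$. On it, $\|B_j\|\le n^2$ and $\|H\|\le n^3s_1^2$.

## 3 Masking

The field $\nu$ conceals any change in $H$ that is small along the differences of the queried points.

**Proposition 5.** *Let $H,H'\succeq\mathrm{Id}$ with $\|H\|\le n^3s_1^2$, and let $X$ be small. Suppose that*

$$|(H-H')z|\le\theta|z|_H\quad\text{for all }z\in X-X,\qquad\text{where }\theta=N^{-199}.\tag{5}$$

*Then $|\ln p_H^X-\ln p_{H'}^X|\le N^{-10}$ at every array of answers whose noise, computed under $H$, satisfies Proposition 4(c) on $X$.*

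*Proof.* Write $d(x,y)=|x-y|_H$, $K=K_H^X$ and $K'=K_{H'}^X$. Take a minimum spanning tree of $X$ for $d$, rooted at $0$. An edge $e$ has length $d_e$ and cuts off a set $S_e$ not containing $0$. By minimality, $d(x,y)\ge d_e$ whenever $x\in S_e$ and $y\notin S_e$.

Given coefficients $(c_x)_{x\ne0}$, put

$$c_0=-\sum_{x\neq0}c_x,\qquad c(S_e)=\sum_{x\in S_e}c_x,\qquad \|c\|=\sum_e|c(S_e)|\,d_e.$$

If $\Delta_eh$ is the increment of a function $h$ along $e$, away from the root, then

$$\sum_{x\in X}c_xh(x)=\sum_ec(S_e)\,\Delta_eh.\tag{6}$$

*The noise is large.* Fix an edge $e$. If $d_e<w$, the term $w\zeta$ alone gives $c^\top Kc\ge w^2c(S_e)^2/N\ge d_e^2c(S_e)^2/N$.

Otherwise $w\le d_e\le s_1^2$, so some $r\in\mathcal R$ satisfies $d_e/(8N^2)<r\le d_e/(4N^2)$. Let $U_x=u^\top x$ with $u\sim\mathcal N(0,H)$. With probability at least $1/2$, every pair $x\in S_e$, $y\notin S_e$ has $|U_x-U_y|\ge d_e/(2N^2)\ge2r$. In that case restrict the integral in (4) to the points within $r$ of some $U_x$ with $x\in S_e$. This set has measure at most $2rN$, and the terms with $y\notin S_e$ vanish on it. By the Cauchy–Schwarz inequality, (4) is at least $r^2c(S_e)^2/(2N)$.

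In both cases $c^\top Kc\ge d_e^2c(S_e)^2/(256N^5)$. Since there are fewer than $N$ edges,

$$c^\top Kc\ge N^{-8}\|c\|^2.\tag{7}$$

*The means are close.* Replacing $H$ by $H'$ changes the mean of $G(x)$ by $(H-H')x$, and that of $F(x)$ by $\frac12x^\top(H-H')x$, up to sign. By (5) and $X\subset\mathbb B$, each of these $n+1$ coordinates is a $\theta$-Lipschitz function $h$ for $d$ with $h(0)=0$. So $|c^\top h|\le\theta\|c\|$ by (6). By (7), the change of mean multiplied by $N^4K^{-1/2}$ has Frobenius norm at most $\sqrt{n+1}\,\theta N^8\le N^{-14}$.

*The covariances are close.* Let $U'_x=u'^\top x$ with $u'\sim\mathcal N(0,H')$. Let $\Gamma$ and $\Gamma'$ be the covariance matrices of $(\Delta_eU/d_e)_e$ and $(\Delta_eU'/d_e)_e$. By (5) their entries differ by at most $\theta$. Hence $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\sqrt{N\theta}$, by [1, Theorem X.1.1].

Generate both sets of increments by applying these square roots to one standard Gaussian vector. Every edge on the tree path from $x$ to $y$ has length at most $d(x,y)$, so

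$$\|(U_x-U_y)-(U'_x-U'_y)\|_{L^2}\le\theta_1d(x,y),\qquad\theta_1=N\sqrt{N\theta}=N^{-98}.\tag{8}$$

Fix $r\in\mathcal R$ and edges $e,e'$ with $d_e\ge d_{e'}$, starting at $x$ and $y$ respectively. Put $a=\Delta_eU$, $b=\Delta_{e'}U$, $q=U_x-U_y$ and $R=d(x,y)$. The mixed increment of the kernel $r^2\kappa((U_x-U_y)/r)$ along $e$ and $e'$ is

$$D=-ab\int_0^1\!\!\int_0^1\kappa''\Big(\frac{q+sa-tb}r\Big)\,ds\,dt.$$

Let $D'$ be the same expression for $U'$. We claim that

$$|\mathbb ED-\mathbb ED'|\le C\theta_1^{1/4}d_ed_{e'}.\tag{9}$$

There are three cases.

- Suppose $r\ge\sqrt{\theta_1}(R+2d_e)$. By (8), the argument of $\kappa''$ changes by at most $\sqrt{\theta_1}$ in $L^2$, and $ab$ changes by at most $C\theta_1d_ed_{e'}$ in $L^1$. Since $\kappa''$ is bounded and Lipschitz, (9) follows.
- Suppose $r<\sqrt{\theta_1}(R+2d_e)$ and $R\le4d_e$. Then $|D|\le2\|\kappa'\|_\infty r|b|$, so $\mathbb E|D|\le C\sqrt{\theta_1}\,d_ed_{e'}$. The same bound holds for $D'$.
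- Suppose $r<\sqrt{\theta_1}(R+2d_e)$ and $R>4d_e$. Then $q+sa-tb$ and its primed version have standard deviation at least $R/4$. Each lies in $[-2r,2r]$ with probability at most $C\sqrt{\theta_1}$. The Cauchy–Schwarz inequality bounds both $\mathbb E|D|$ and $\mathbb E|D'|$ by $C\theta_1^{1/4}d_ed_{e'}$.

Apply (6) in both variables and sum (9) over $r$. Together with (7) this gives

$$|c^\top(K-K')c|\le C|\mathcal R|\,\theta_1^{1/4}\|c\|^2\le N^{-14}c^\top Kc.$$

*The densities.* In coordinates standardized under $H$, the observed array has squared norm at most $N^3$ and at most $(n+1)N$ entries. The mean moves by at most $N^{-14}$, and the covariance moves by at most $N^{-14}$ in operator norm. The Gaussian log density therefore moves by at most $CN^{-11}\le N^{-10}$. □

## 4 Noisy Products

This section shows that many products with $B_j$ are needed to find a few directions along its valley floor. The diagonal of $\Lambda$ was chosen for the following property.

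**Proposition 6.** *Let $\pi$ be a polynomial of degree at most $m$ with $\pi(0)=1$, where $m\ge1$. There is a set $J$ of at most $m$ indices such that*

$$\prod_{i\le p,\ i\notin J}|\pi(i^{-2})|\ge n^{-4m^2}.$$

*Proof.* For $b\ge0$ let $i_0(b)$ be a point of $\{1,\dots,p\}$ nearest to $b$. First we show that

$$\prod_{i\le p,\ i\ne i_0}|1-b^2/i^2|\ge1/(6p).\tag{10}$$

If $b\le p+\frac12$, the factors with $i>p$ in Euler's product for $\sin(\pi b)/(\pi b)$ lie in $(0,1]$. The product over all $i\le p$ is then at least $|\sin\pi b|/(\pi b)$. This proves (10) for $b<\frac12$.

For $\frac12\le b\le p+\frac12$ we have $|\sin\pi b|\ge2|b-i_0|$, while the omitted factor is at most $2.5|b-i_0|$. So the left side of (10) is at least $1/(4b)$, with integer $b$ following by continuity. For $b>p+\frac12$ every factor increases with $b$. Thus (10) holds.

Factor the polynomial as $\prod_l(1-a_l\lambda)$ and put $b_l=|a_l|^{1/2}$. Then $|1-a_l/i^2|\ge|1-b_l^2/i^2|$. Let $J$ consist of the indices $i_0(b_l)$.

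If $b_l\ge2p$, every factor $|1-b_l^2/i^2|$ exceeds one. Otherwise every such factor is at most $n^2$, and (10) shows that their product over $i\notin J$ is at least $n^{-2m}/(6p)\ge n^{-4m}$. Multiplying over $l$ gives the result. □

**Proposition 7.** *Let $Z$ be a $p\times n$ standard Gaussian matrix and $B=Z^\top\Lambda Z$. Let $\tau\le n^{-10}$, $\sigma=\tau^8$, $k\geq1$ and $m\le\sqrt{kp}/20$. Suppose orthonormal vectors $v_1,\dots,v_m$ are chosen in turn, with $v_t$ depending only on independent randomness and on*

$$o_i=Bv_i+\sigma b_i,\qquad i<t,$$

*where the $b_i$ are independent standard Gaussian vectors. Let $E$ be the event that $\|Z\|\le n$, that $|b_i|\le n$ for all $i$, and that $|Zv|\le\tau|v|$ on some $k$-dimensional subspace of $\mathrm{span}\{v_t\}$. Then $\Pr(E)\le\tau^{kp/2}$.*

*Proof.* We may assume $k\le m$, so that $m\le p/400$, and we fix the independent randomness. Put $y_t=Zv_t$, $S=[y_1,\dots,y_m]$ and $Y_t=\Lambda[y_1,\dots,y_{t-1}]$.

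Given $o_1,\dots,o_{t-1}$, the vectors $v_1,\dots,v_t$ are determined. The density of $Z$ is then proportional to

$$\exp\Big(-\tfrac12\|Z\|_F^2-\frac1{2\sigma^2}\sum_{i<t}|o_i-Z^\top\Lambda Zv_i|^2\Big).$$

Write this in an orthonormal basis beginning with $v_1,\dots,v_t$, and condition also on $y_1,\dots,y_{t-1}$. It follows that $y_t$ is conditionally Gaussian, with covariance $(\mathrm{Id}+\sigma^{-2}Y_tY_t^\top)^{-1}$ and mean $Y_tc_t$, where

$$c_t=(\sigma^2\mathrm{Id}+Y_t^\top Y_t)^{-1}(o_i^\top v_t)_{i<t}.$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^p$. On $E$ we have $\|Y_t\|\le n$ and $|o_i|\le2n^2$. Hence $|c_t|\le\sigma^{-3}$, and the conditional density at $y_t$ is at most $\sigma^{-2m}\gamma(y_t-Y_tc_t)$.

Round $c_t$ to a vector $\hat c_t$ with entries in $\sigma^6\mathbb Z$. On $E$, $|y_t-Y_tc_t|\le\sigma^{-4}$ and $|Y_t(c_t-\hat c_t)|\le\sigma^5$. The conditional density is thus at most $2\sigma^{-2m}\gamma(y_t-Y_t\hat c_t)$. The vectors $\hat c_t$ form the columns of a strictly upper triangular $m\times m$ matrix, which takes at most $\sigma^{-5m^2}$ values on $E$.

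For a fixed strictly upper triangular $A$, let $\Pr_A$ be the law of the solution $S$ of $S=\Lambda SA+\Xi$, where $\Xi$ is standard Gaussian. Let $\mathcal S$ be the set of matrices with norm at most $n$ and at least $k$ singular values at most $\tau$. On $E$ we have $S\in\mathcal S$.

Split $E$ according to the value $A$ of the rounded matrix. On each piece, change the conditional density of each $y_t$ to the one it has under $\Pr_A$. The bounds above give

$$\Pr(E)\le\sigma^{-5m^2}(2\sigma^{-2m})^m\max_A\Pr\nolimits_A(\mathcal S)\le\tau^{-64m^2}\max_A\Pr\nolimits_A(\mathcal S).\tag{11}$$

The $m\times k$ matrices with orthonormal columns have a $(\tau/n)$-net in operator norm with at most $(3n/\tau)^{mk}$ members. If $S\in\mathcal S$, some member $O$ has $\|SO\|\le2\tau$.

Fix $O$. Under $\Pr_A$ the rows of $S$ are independent, and row $i$ is $\Xi_i(\mathrm{Id}-i^{-2}A)^{-1}$. Define

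$$\pi(\lambda)=\det\big(O^\top(\mathrm{Id}-\lambda A)^{-1}O\big).$$

The covariance of row $i$ of $SO$ has determinant at least $\pi(i^{-2})^2$, because $OO^\top\preceq\mathrm{Id}$. That row therefore has norm at most $2\tau$ with probability at most $(2\tau)^k/|\pi(i^{-2})|$.

Now $\det(\mathrm{Id}-\lambda A)=1$. By Jacobi's identity, $\pi(\lambda)$ equals a complementary minor of $\mathrm{Id}-\lambda A$ in an orthonormal basis extending $O$. It is thus a polynomial of degree at most $m$ with $\pi(0)=1$. Using only the rows outside the set $J$ of Proposition 6,

$$\Pr\nolimits_A(\mathcal S)\le(3n/\tau)^{mk}(2\tau)^{k(p-m)}n^{4m^2}\le\tau^{0.9kp-2.9mk-m^2}.$$

With (11), the total exponent of $\tau$ is at least $0.9kp-68m^2\ge kp/2$. □

## 5 Passing a Level

A query can reveal $B_j$ only through differences that lie close to the floors of all the steeper valleys. Such differences are counted as follows.

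**Definition 8. (Rank at level $j$).** *For $X\subset\mathcal X$ and $1\le j\le P+1$ let*

$$\mathcal D_j(X)=\{z/|z|:\ 0\ne z\in X-X,\ |z|_{H_j}\le s_j^3|z|\}.$$

*The rank $\rho_j(X)$ is the greatest length of a sequence in $\mathcal D_j(X)$ each of whose terms is at distance more than $s_j^{-3}$ from the span of the earlier terms.*

A subsequence of such a sequence has the same property. Consequently

$$\mathcal D_j(X)\subset\bigcup_i\mathcal D_j(X_i)\quad\text{implies}\quad\rho_j(X)\le\sum_i\rho_j(X_i).\tag{12}$$

Note also that $\mathcal D_{j+1}(X)\subset\mathcal D_j(X)$.

**Proposition 9.** *Consider any fixed deterministic procedure, with unlimited memory, which adaptively makes fewer than $N$ queries in $\mathcal X$. Let $X$ consist of these points and the origin. For $1\le j\le P$ and every integer $k\ge1$,*

$$\Pr\big(\mathcal G,\ \ \rho_j(X)\le\sqrt{kp}/20,\ \ \rho_{j+1}(X)\ge2k-1\big)\le2^{-kp}.$$

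*Proof.* We may assume $2k-1\le n$. Put $m=\lfloor\sqrt{kp}/20\rfloor$, $\tau=s_j^{-1/2}$ and $\sigma=s_j^{-4}$. Condition on the $Z_i$ with $i\ne j$. Let $X_t$ consist of the origin and the first $t$ queries.

An observer knows these $Z_i$ and has noisy products with $B_j$, as in Proposition 7. It keeps a subspace $V$ with orthonormal basis $v_1,v_2,\dots$, and before query $t$ is answered it does two things.

1. While some $z\in\mathcal D_j(X_t)$ is at distance more than $s_j^{-3}$ from $V$, it adjoins $z$ to $V$ and obtains $o_i$ for the new basis vector.
2. It finds the matrix $B'$ with $0\preceq B'\preceq n^2\mathrm{Id}$ that minimizes $\sum_i|B'v_i-o_i|^2$, taking the minimizer of least Frobenius norm. It forms $H'$ from $H$ by replacing $B_j$ with $B'$.

Neither step uses $Z_j$ except through the $o_i$, and $\dim V\le\rho_j(X_t)$. The experiment is stopped if more than $m$ vectors are required.

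Compare two laws. Under the true law, the answer at a new point has conditional density $p_H^{X_t}/p_H^{X_{t-1}}$. Under the simulated law it is drawn from $p_{H'}^{X_t}/p_{H'}^{X_{t-1}}$, with the observer's current $H'$. A repeated query gets its earlier answer under both laws. Proposition 7 applies under the simulated law, after the basis is padded to $m$ vectors.

Let $E_0$ be the event that the following all hold:

- $\|Z_i\|\le n$ for all $i$, and $|b_i|\le n$ for $i\le m$;
- Proposition 4(c) holds on every $X_t$; and
- $\rho_j(X)\le m$ and $\rho_{j+1}(X)\ge2k-1$.

Under the true law the $b_i$ are independent of the run, and they meet their bound with probability at least $1/2$. The probability to be estimated is therefore at most twice that of $E_0$.

*The two laws are close on $E_0$.* By the choice of $B'$, $|(B_j-B')v|\le2\sigma n\sqrt m\,|v|$ for $v\in V$. Also $\|B_j-B'\|\le n^2$. Let $0\ne z\in X_t-X_t$.

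If $z/|z|\in\mathcal D_j(X_t)$, then $z$ is within $s_j^{-3}|z|$ of $V$, and so $|(H-H')z|\le2n^2|z|/s_j$. Otherwise $|z|<s_j^{-3}|z|_H$, and so $|(H-H')z|\le n^2|z|_H/s_j$.

Thus (5) holds on both $X_t$ and $X_{t-1}$. By Proposition 5, the likelihood ratio of the two laws on $E_0$ is at most $\exp(2N\cdot N^{-10})\le2$.

*The event $E_0$ implies the event $E$ of Proposition 7.* Let $z_1,\dots,z_{2k-1}\in\mathcal D_{j+1}(X)$ be a sequence as in Definition 8. The matrix with these columns has norm at most $\sqrt n$, and the product of its singular values is at least $s_{j+1}^{-3(2k-1)}$. Its $k$-th largest singular value is therefore at least $s_{j+1}^{-6}/\sqrt n$.

So there is a $k$-dimensional space of vectors $z=\sum a_iz_i$ with $\sum|a_i|\le ns_{j+1}^6|z|$. Each $z_i$ lies within $s_j^{-3}$ of $V$ and satisfies

$$|Z_jz_i|\le p\,|\Lambda^{1/2}Z_jz_i|\le ns_{j+1}^3/s_j.$$

The projection $v$ of such a $z$ onto $V$ has $|v|\ge|z|/2$ and

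$$|Z_jv|\le4n^2s_{j+1}^9s_j^{-1}|v|\le s_{j+1}^{10}s_j^{-1}|v|=\tau|v|.$$

These projections form a $k$-dimensional subspace of $V$, as required.

Combining the three estimates, the probability is at most $4\tau^{kp/2}\le2^{-kp}$. □

## 6 Limited Memory

Regard the output as a last query. A *window* is specified by a starting step, a state in $\{0,1\}^M$ and a length, which may be zero. Its queries are those the method makes when restarted from that step and state, up to step $T+1$ at the latest.

Windows are treated in pairs, because a difference may join queries made at widely separated times. The *set of a pair* consists of the queries of both windows and the origin. Let $X_*$ consist of the origin and $x_1,\dots,x_{T+1}$ from the actual run.

**Proposition 10.** *With positive probability, $\mathcal G$ holds and $\rho_{P+1}(X_*)=0$.*

*Proof.* Put $k_0=\lceil4n^{2-\delta}/p\rceil$ and $m_0=\sqrt{k_0p}/20$. Then

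$$k_0\le6n^{1-\delta}\ln n,\qquad n^{1-\delta/2}/10\le m_0\le n^{1-\delta/2},\qquad 4W^2k_0\le m_0.\tag{13}$$

There are at most $N^24^M$ pairs of windows, and each pair is a procedure to which Proposition 9 applies. Since $PN^24^M2^{-k_0p}\to0$ and $P\sum_{k\ge1}2^{-kp}\to0$, we may fix an outcome in $\mathcal G$ with the following two properties for all $j\le P$:

(i) if $X$ is the set of a pair and $\rho_j(X)\le m_0$, then $\rho_{j+1}(X)\le2k_0$; and

(ii) for every $k\ge1$, if $\rho_j(X_*)\le\sqrt{kp}/20$, then $\rho_{j+1}(X_*)\le2k-2$.

We show by induction on $j$ that every pair of windows of length at most $W^{j-1}$ has rank at most $m_0$ at level $j$. For $j=1$ the set has at most three points, so the claim holds.

Assume the claim for $j$, and take two windows of length at most $W^j$. Cut them into $2W$ windows of length at most $W^{j-1}$. Every difference of points of the original pair occurs within the set of one of at most $2W^2$ pairs of shorter windows. By the hypothesis and (i), each such set has rank at most $2k_0$ at level $j+1$. Now (12) and (13) give the claim for $j+1$.

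By (3), the whole run is a window of length at most $W^{P-I}$. Hence $\rho_{P-I+1}(X_*)\le m_0$.

For the remaining levels write $\rho_j=\rho_j(X_*)$, and apply (ii) with $k=\max\{1,\lceil400\rho_j^2/p\rceil\}$. This gives $\rho_{j+1}\le800\rho_j^2/p$. Thus $y_j=800\rho_j/p$ satisfies $y_{j+1}\le y_j^2$, and $y_{P-I+1}\le n^{-\delta/3}$. After $I$ squarings, $y_{P+1}\le1/n$. So $\rho_{P+1}<1$, and the result follows. □

## 7 Generating the Objective Function

It remains to find a convex function that explains the answers. Rockafellar's theorem [13, Theorem 24.8] is used in its finite form. Let $g$ be a vector field on a finite set $Y$, and suppose that

$$\sum_ig(y_i)^\top(y_{i+1}-y_i)\le0$$

around every cycle of distinct points of $Y$. Then there is a maximum $f_0$ of finitely many affine functions, with slopes in $g(Y)$, such that $g(y)\in\partial f_0(y)$ for all $y\in Y$.

**Proposition 11.** *Suppose $\mathcal G$ holds and $\rho_{P+1}(X_*)=0$. Then there is an objective for (1) such that the answers given to the method are valid for an oracle of accuracy $70/N$, and $x_{T+1}$ is not an $\epsilon$-minimizer.*

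*Proof.* The point $x_\star=H^{-1}e_1$ satisfies $|x_\star|\le|x_\star|_H\le1$ and $|x_\star|\ge|\Pi e_1|\ge0.8$. The net in $\mathcal X$ contains a point $x^\circ$ with $|x^\circ-x_\star|_H\le0.01$. Put $t(x)=|x-x^\circ|_H$.

If some $x\in X_*$ had $t(x)<1/2$, then $|x|\ge0.29$ and $|x|_H\le1.51$. This would put $x/|x|$ in $\mathcal D_{P+1}(X_*)$, which is empty. Hence

$$t(x)\ge1/2\quad\text{for all }x\in X_*.\tag{14}$$

Let $Y=X_*\cup\{x^\circ\}$, so that $|Y|\le N$. Write $\bar\xi$ and $\bar\zeta$ for the last $n$ coordinates of $\xi$ and $\zeta$, and define

$$g(y)=N^{-1}Hy+N^{-4}\big(\bar\xi(y)-\bar\xi(0)\big).$$

Take a cycle of distinct points of $Y$ with steps $z_i$. The first term of $g$ contributes $-\frac1{2N}\sum|z_i|_H^2$ to the cyclic sum. In the second term, $\bar\xi(0)$ may be replaced by the value at the first point of the cycle. By Proposition 4(b), it then contributes at most

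$$N^{-3}\Big(\sum|z_i|_H\Big)^2\le N^{-2}\sum|z_i|_H^2.$$

The cyclic sum is therefore nonpositive. Let $f_0$ be given by Rockafellar's theorem, normalized so that $f_0(0)=0$, and put

$$\tilde f(x)=\tfrac12(1-N^{-1})|x|_H^2-e_1^\top x+\Phi(x)-\Phi(0)+f_0(x).$$

At $y\in\mathcal X$, the subdifferential of $\Phi$ is the ball of radius $w$ about $\Phi'(y)$. It contains $\Phi'(y)+N^{-4}w\bar\zeta(y)$. Adding the terms shows that $G(y)\in\partial\tilde f(y)$ exactly, for every $y\in Y$. All subgradients of $\tilde f$ on $\mathbb B$ have norm at most $2\|H\|+2\le s_1^3$. So $f=s_1^{-3}\tilde f$ is an objective for (1).

Next, $G(x^\circ)$ differs from $H(x^\circ-x_\star)$ by a vector of norm at most $2/N$. Hence $|G(x^\circ)^\top z|\le0.02|z|_H$ for all $z$. By (14) and the quadratic term in $\tilde f$, every $x\in X_*$ satisfies

$$\tilde f(x)-\tilde f(x^\circ)\ge\tfrac12(1-N^{-1})\,t(x)^2-0.02\,t(x)\ge0.4\,t(x)^2\ge0.1.\tag{15}$$

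In particular $f(x_{T+1})-f_*\ge0.1\,s_1^{-3}>\epsilon$, by (3).

Finally consider the reported values. Let $x\in X_*$. Since $g(0)=0$,

$$0\le f_0(x)\le g(x)^\top x\le(N^{-1}+N^{-3})|x|_H^2.$$

Also $|\Phi(x)-\Phi(0)|\le1/N$. Thus $|\tilde f(x)-Q(x)|\le(1+|x|_H^2)/N$. Proposition 4(b) gives the same bound for $|F(x)-Q(x)|$.

By (14), $1+|x|_H^2\le14\,t(x)^2$. Together with (15),

$$|F(x)-\tilde f(x)|\le28\,t(x)^2/N\le\frac{70}N\Big(\tilde f(x)-\min_{\mathbb B}\tilde f\Big).$$

This inequality is unchanged by the scaling $s_1^{-3}$. □

## 8 Complexity

The main result can now be stated.

**Theorem 12.** *For each $\delta\in(0,1]$ there are constants $n_0$ and $\ell_0$ with the following property. Let $n\ge n_0$ and $e^{-n}\le\epsilon\le n^{-\ell_0}$, and define $\ell$ and $T_0$ by (2). Suppose a deterministic $M$-bit method, with $M\le n^{2-\delta}$ and queries in $\mathbb B$, returns an $\epsilon$-minimizer of every problem (1) from every oracle of accuracy $1/T_0$. Then it makes at least*

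$$T_0=n^{(\delta/30)\ln\ell}$$

*queries.*

*Proof.* Suppose $T<T_0$. Then Assumption 3 holds, and Proposition 10 supplies an outcome to which Proposition 11 applies. By (3), $70/N\le1/T_0$. The method therefore fails on a valid objective with a valid oracle, which is a contradiction. □

**Corollary 13.** *Fix $\delta\in(0,1)$ and $a>0$. Consider deterministic methods with $n^{2-\delta}$ bits, queries in $\mathbb B$ and an oracle of accuracy $n^{-a}$. Let $\epsilon_n\in[e^{-n},1/2]$.*

*(a) Problem (1) can be solved to accuracy $\epsilon_n$ with polynomially many queries in $n$, for all large $n$, if and only if $1/\epsilon_n$ is bounded by a polynomial in $n$.*

*(b) If $\epsilon_n=\exp(-n^b)$ with $0<b\le1$, then $n^{\Omega(\ln n)}$ queries are needed. In particular, no query bound polynomial in $n$ and $\ln(1/\epsilon)$ is possible.*

*Both statements also hold for methods that receive subgradients only.*

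*Proof.* Suppose $1/\epsilon_n$ is polynomially bounded. The projected subgradient method with averaged output uses no function values, $O(n\ln n)$ bits and $O(\epsilon_n^{-2})$ queries; see [17] for the rounding analysis.

Otherwise $\ell\to\infty$ along a subsequence. On it $n^{-a}\ge1/T_0$ eventually, so Theorem 12 applies, and $T_0$ is superpolynomial.

In (b), $\ln\ell=(b-o(1))\ln n$. The last assertion holds because a method may ignore $F$. □

## 9 Discussion

The exponent two in the memory bound cannot be raised. The center of gravity method of [17] uses function values only to select the best of its query points. With an oracle of accuracy $\alpha\le1/2$, this selection loses at most a factor of three in the gap. At $\epsilon=n^{-\ln n}$, for example, $O(n^2\ln^4n)$ bits therefore allow $O(n\ln^2n)$ queries. With $n^{2-\delta}$ bits and values of any fixed inverse polynomial accuracy, a deterministic method needs $n^{\Omega(\ln\ln n)}$ queries.

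Two restrictions are essential to the proof. Firstly, the function $f_0$ is fitted after the run. Its exact values could carry information about earlier queries, and nothing above controls that information. Secondly, both $\mathcal X$ and $f_0$ depend on the method, so for a randomized method they would depend on its random choices. No claim is made about either case. In particular, the theorem does not apply to the randomized hybrid of [12] as a whole. It applies to any deterministic local phase that stays within the memory and oracle limits.

The constant $1/30$ has not been optimized, and no matching upper bound is proved. The thresholds $n_0$ and $\ell_0$ are very large, so the result is asymptotic and no numerical tests are reported.

## 10 Conclusion

A superpolynomial query lower bound has been proved for nonsmooth convex minimization on the unit ball. It holds for deterministic methods with $n^{2-\delta}$ bits of memory, exact subgradients and function values of inverse polynomial relative accuracy. For $\epsilon\ge e^{-n}$, such methods can be polynomial in $n$ only where the subgradient method already is. Within these limits, no rule for momentum, uphill steps or grid realignment achieves a query count polynomial in $n$ and $\ln(1/\epsilon)$.
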